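# SPECTRAL QUASI-NEWTON UPDATES: FINITE TERMINATION AND LOW RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS update solves a variational problem built on the function $-\log\det$. Lewis proposed replacing this function by an arbitrary convex function of the eigenvalues. We determine when the resulting update keeps two classical properties of BFGS. The function is assumed to be essentially smooth on the positive definite cone and twice continuously differentiable there, with positive definite Hessian. In dimension $n\ge3$, with exact line searches, the method terminates on all strictly convex quadratics, from all initial points and positive definite initial matrices, exactly when the function depends only on the determinant, up to a multiple of the trace. Otherwise there is a run whose relative error after $k$ steps is $\exp(-\Theta(k^2))$. The correction to the matrix has rank $n$ for some data unless the function is separable and the inverse of its derivative is rational of degree $d<n/2$. In that case the largest rank is $2d$. Only BFGS combines termination with corrections that are always singular.

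**Key words.** spectral function, quasi-Newton update, Bregman divergence, quadratic termination, cyclic projections, Loewner matrix

**AMS subject classifications.** 90C53, 65K10, 15A18, 90C25

## 1. Introduction.

A quasi-Newton method replaces a positive definite matrix $B$ by a matrix $B_+$ satisfying the *secant equation* $B_+s=y$, where $s^Ty>0$. Fletcher [5] showed that the BFGS update minimizes $\operatorname{tr}B^{-1}X-\log\det X$ subject to $Xs=y$. As an application of his conjugacy formula for spectral functions, Lewis [11, §5] developed the duality theory of the more general problem

$$\inf\{\operatorname{tr}EX+f(\lambda(X))\mid Xs=y,\ X\in\mathcal S^n\}.\tag{1.1}$$

Here $\mathcal S^n$ is the space of real symmetric matrices, $\lambda(X)$ is the vector of eigenvalues, $f$ is symmetric and convex, and $E$ depends on $B$. The BFGS update has two familiar virtues. It is a correction of rank two, and with exact line searches it minimizes a strictly convex quadratic in $n$ steps. For which other functions $f$ does either virtue survive, even in a weak form?

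We call a symmetric, lower semicontinuous, convex function $f:\mathbb R^n\to(-\infty,+\infty]$ *admissible* if it is essentially smooth, the interior of its domain is the positive orthant, and it is $C^2$ there with positive definite Hessian. Formulas for $f$ always refer to this open orthant. We assume throughout that $n\geq 3$.

Write $F=f\circ\lambda$ and take $E=-\nabla F(B)$. This choice is forced if $B$ is to be left unchanged whenever it already satisfies the secant equation. The solution $B_+$ of (1.1) is then the Bregman projection of $B$ onto the secant constraint (cf. [3]).

We say that $f$ is of *determinant type* if

$$f(\lambda)=h\Big(\sum_i\log\lambda_i\Big)+c\sum_i\lambda_i\tag{1.2}$$

for some function $h$ and constant $c$. The linear term has no effect on the update. Kanamori and Ohara [9] introduced these updates and identified them as self-scaling BFGS formulas, in the sense of [13]. They remark that no explicit formula is available for a general divergence.

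Our first result (Theorem 3.4) is that this family contains every admissible function with the termination property. Any other admissible function has a run on a strictly convex quadratic, with exact line searches, that never terminates. The initial matrix can be taken arbitrarily close to the true Hessian, and the relative error after $k$ steps lies between $e^{-c_1k^2}$ and $e^{-c_2k^2}$. If the function is also analytic, then almost every run fails to terminate.

Kolda, O'Leary, and Nazareth [10] characterized termination within $n$ steps for a family of explicit update formulas. Forsgren and Odland [6] characterized the updates that reproduce conjugate gradient directions. Here there is no formula, and we must exclude termination after *any* number of steps. Loss of conjugacy does not settle such a question: Broyden's nonsymmetric method solves linear systems in $2n$ steps without it [7]. Our approach is to restrict the method to three coordinates. Near the true Hessian it then linearizes to a cycle of three orthogonal projections, which we can analyze completely.

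Our second result (Theorem 4.2) concerns the number

$$\operatorname{rk}(f)=\max_{B,s,y}\ \operatorname{rank}(B_+-B).$$

For admissible $f$ we have $\operatorname{rk}(f)<n$ exactly when $f(\lambda)=\sum_i\psi(\lambda_i)$ and $(\psi')^{-1}$ is rational of degree $d<n/2$. In that case $\operatorname{rk}(f)=2d$. That rational matrix functions preserve low-rank perturbations is known [2]. The new part is the converse, which assumes neither separability nor analyticity. Its proof uses the link between Loewner matrices and rational interpolation [1]. For analytic $f$ and $n\ge3d+2$ we also classify the updates that are corrections of rank at most $2d$ to a *multiple* of $B$.

## 2. The spectral update.

From now on $f$ is admissible. Let $\Omega$ be the interior of the domain of the conjugate $f^*$, and put

$$g=\nabla f^*,\qquad M=\nabla^2f^*,\qquad G=\nabla F^*.$$

By [14, Theorem 26.5], $f^*$ is essentially smooth and $g$ is the inverse of $\nabla f$. Hence $M$ is continuous and positive definite on the symmetric, open, convex set $\Omega$.

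By [11, Theorem 2.3 and Corollaries 3.2 and 3.3], $F$ is essentially smooth and essentially strictly convex, $F^*=f^*\circ\lambda$, and

$$G(V\operatorname{diag}(\mu)V^T)=V\operatorname{diag}(g(\mu))V^T\tag{2.1}$$

for orthogonal $V$ and $\mu\in\Omega$. The map $G$ is the inverse of $\nabla F$.

Lewis and Sendov [12] proved that a $C^2$ symmetric function induces a $C^2$ spectral function. Their formula for the Hessian gives

$$DG(\operatorname{diag}\mu)[H]_{ij}=\begin{cases}L_{ij}H_{ij},&i\ne j,\\ \sum_lM_{il}H_{ll},&i=j.\end{cases}\tag{2.2}$$

Here $L_{ij}=(g_i-g_j)/(\mu_i-\mu_j)$ if $\mu_i\ne\mu_j$, and $L_{ij}=M_{ii}-M_{ij}$ otherwise. Symmetry and positive definiteness of $M$ give $L_{ij}>0$. Thus $DG$ is self-adjoint and positive definite for the trace inner product.

We write $z\odot s=zs^T+sz^T$.

LEMMA 2.1. *For $B\succ0$ and $s^Ty>0$, problem* (1.1) *has a unique solution $B_+$. It is positive definite and is characterized by*

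$$B_+=G(\nabla F(B)+z\odot s)\ \text{ for some }z,\qquad B_+s=y.\tag{2.3}$$

*It is a $C^1$ function of $(B,s,y)$, and is analytic if $f$ is analytic.*

*Proof.* Since $\nabla F(B)$ is interior to the domain of $F^*$, the objective has compact level sets. There is a positive definite feasible matrix, so a minimizer exists. It is positive definite by essential smoothness and unique by strict convexity. Condition (2.3) is the Lagrange multiplier rule.

The derivative of $B_+s$ with respect to $z$ is nonsingular, because
$$2z^TDG[z\odot s]s=\operatorname{tr}\big((z\odot s)DG[z\odot s]\big)>0\qquad(z\neq0).$$
The implicit function theorem gives the remaining claims, since $F$ is analytic when $f$ is [15]. □

## 3. Finite termination.

Consider the quadratic $\frac12x^TAx$, where $A\succ0$, and write $\|x\|_A=(x^TAx)^{1/2}$. A *run* starts from a point $x_0$ and a matrix $B_0\succ0$. While $x_k\ne0$, we let $x_{k+1}$ minimize the quadratic on the line through $x_k$ with direction $B_k^{-1}Ax_k$. We then obtain $B_{k+1}$ by updating $B_k$ with $s_k=x_{k+1}-x_k$ and $y_k=As_k$. The run *terminates* if some $x_k$ is zero.

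We first study the linear problem to which the method will be reduced. Let $C$ be a self-adjoint, positive definite operator on $\mathcal S^3$. Call $C$ *isotropic* if
$$\operatorname{tr}(Z\,CZ)=\alpha\operatorname{tr}Z^2+\beta(\operatorname{tr}Z)^2$$
for some constants $\alpha,\beta$. For a unit vector $u$, put
$$\mathcal L_u=\{E\in\mathcal S^3\mid Eu=0\},\qquad \mathcal N_u=\{z\odot u\mid z\in\mathbb R^3\}.$$
Let $P_u$ be the orthogonal projection onto $\mathcal L_u$ for the inner product $Q(E,E')=\operatorname{tr}(E\,C^{-1}E')$. Its kernel is $C\mathcal N_u$.

A *frame* is an orthonormal basis $u_1,u_2,u_3$, with indices read modulo 3. We abbreviate $\mathcal L_j=\mathcal L_{u_j}$, $P_j=P_{u_j}$, and $D_j=u_ju_j^T$. Define
$$b_j(E)=u_{j+1}^TEu_{j+2},\qquad \ell_k=b_kP_k\cdots P_1|_{\mathcal L_0}\quad(k\ge0).$$

LEMMA 3.1. *If $C$ is not isotropic, then there is a frame for which every functional $\ell_k$ is nonzero.*

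*Proof.* Changing the signs of the $u_j$ affects only the signs of the $b_j$. We may therefore regard frames as points of the connected analytic manifold $SO(3)$. Each of the maps $\ell_k$ and $P_k\cdots P_1|_{\mathcal L_0}$ has its largest rank outside a null set of frames. Fix a frame that attains all these largest ranks, and whose reorderings do too.

Suppose the conclusion fails. Then there is a least $m$ such that $\ell_m=0$ for every frame, and clearly $m\ge1$. We show that $m=1$, and then that $C$ is isotropic.

*Step 1: $m=1$.* For the fixed frame let
$$V_k(j)=P_j\cdots P_{j-k+1}\mathcal L_{j-k}\subset\mathcal L_j,\qquad V_0(j)=\mathcal L_j.$$
These spaces decrease with $k$, and their dimension $\rho_k$ does not depend on $j$. Since $V_{k+1}(j)=P_jV_k(j-1)$, they remain constant from the first $k$ with $\rho_{k+1}=\rho_k$. The functional $b_j$ vanishes on $V_m(j)$ but not on $V_{m-1}(j)$. Hence
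$$3=\rho_0>\rho_1>\dots>\rho_m.$$

Assume $m\ge2$. The space $V_1(j)$ contains $D_{j+1}$, which lies in $\ker b_j$, but the space itself is not contained in $\ker b_j$. Thus
$$\rho_1=2,\qquad V_1(j)\cap\ker b_j=\mathbb RD_{j+1},$$
and either $m=2$, or $m=3$ and $\rho_3=0$. In both cases we claim that

$$P_jD_j=0\quad\text{for all }j.\tag{3.1}$$

If $m=2$, then $P_2D_2=P_2P_1D_2$ lies in $V_2(2)\subset V_1(2)\cap\ker b_2=\mathbb RD_3$. Interchanging $u_1$ and $u_3$ shows that it also lies in $\mathbb RD_1$, so it is zero. Reordering the frame gives (3.1).

If $\rho_3=0$, then for every frame
$$0=Q(D_1,P_3P_2P_1D_2)=Q(P_2P_3D_1,P_1D_2)=Q(D_1,D_2).$$
The matrices $vv^T$ with $v\perp u$ span $\mathcal L_u$. So $uu^T$ is $Q$-orthogonal to $\mathcal L_u$, and (3.1) follows again.

Now $\mathcal L_{j-1}$ has the basis $D_j,\ D_{j+1},\ u_j\odot u_{j+1}$, and $b_{j-1}$ is the last coordinate. By (3.1), $b_jP_j$ annihilates the first two basis vectors. Hence $b_jP_j=\kappa_jb_{j-1}$ on $\mathcal L_{j-1}$, where $\kappa_j\ne0$ because $m\geq2$. Then $\ell_m=\kappa_m\cdots\kappa_1\ell_0\ne0$, a contradiction.

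*Step 2: isotropy.* We now know that, in every frame,
$$u_2^T(P_1D_1)u_3=0,\qquad u_2^T\big(P_1(u_1\odot u_2)\big)u_3=0.$$
Fix $u=u_1$, and regard elements of $\mathcal L_u$ as operators on the plane $u^\perp$. The first identity says that $P_u(uu^T)$ is scalar. The second says that each nonzero $w\perp u$ is an eigenvector of the traceless part $S_w$ of $P_u(u\odot w)$. In the basis $u_2,u_3$ we therefore have
$$S_{u_2}=\operatorname{diag}(\sigma,-\sigma),\qquad S_{u_3}=\operatorname{diag}(\tau,-\tau).$$
Since $S_w$ is linear in $w$, the choices $w=u_2\pm u_3$ give $\sigma\pm\tau=0$. Thus $P_u\mathcal N_u\subset\mathbb R(I-uu^T)$. As $\mathcal S^3=\mathcal N_u\oplus\mathcal L_u$, we obtain
$$C\mathcal N_u=\ker P_u=(\mathrm{id}-P_u)\mathcal N_u\subset\mathcal N_u+\mathbb RI.$$

Write $[Z,Z']=\operatorname{tr}(Z\,CZ')$ and $D_{ij}=u_i\odot u_j$. We have shown that $[Z,Z']=0$ whenever $Z\in\mathcal L_u$ is traceless and $Z'\in\mathcal N_u$. Taking $u=u_3$ gives, in every frame,
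$$[D_{12},D_{13}]=[D_{12},D_3]=[D_1-D_2,D_{13}]=[D_1-D_2,D_3]=0.$$
Permute the indices. It follows that the three matrices $D_{ij}$ are orthogonal to each other and to every $D_l$, and that $[D_i,D_j]$ has a common value $\beta$ for $i\ne j$.

In particular $[D_1\pm D_2,D_{12}]=0$ in every frame. Rotating $u_1,u_2$ through $\pi/4$ in the identity with the plus sign gives $[D_1,D_1]=[D_2,D_2]$. So the numbers $[D_i,D_i]$ have a common value, which we write as $\alpha+\beta$. Rotating through $\pi/8$ in the identity with the minus sign gives
$$[D_{12},D_{12}]=[D_1-D_2,D_1-D_2]=2\alpha,$$
and likewise for the other pairs. Thus $C$ is isotropic. □

The linearization may be singular, so passing from it to the method takes some care. We use an invariant cone argument of the kind familiar from [8].

LEMMA 3.2. *Let $\Phi$ be a $C^1$ map near $0\in\mathbb R^N$, with $\Phi(0)=0$. Suppose that orbits starting sufficiently near $0$ stay in any prescribed neighborhood of $0$. Let $\beta_j$ be finitely many real $C^1$ functions with $D\beta_j(0)D\Phi(0)^N\ne0$. Then every neighborhood of $0$ contains a point $w$ such that, for some $c\in(0,1)$,*
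$$|\beta_j(\Phi^k(w))|\ge c^{k+1}\quad\text{for all }j\text{ and all }k\ge0.$$

*Proof.* Put $J=D\Phi(0)$. Then $\mathbb R^N=V\oplus W$, where $V$ and $W$ are the range and kernel of $J^N$. Let $\pi$ be the projection onto $V$ along $W$. The map $J$ is invertible on $V$ and nilpotent on $W$. Choose a Euclidean norm on $V$, a number $\sigma>0$, and a norm on $W$ such that $|Jv|\ge3\sigma|v|$ on $V$ and $|Jw|\le\sigma|w|$ on $W$. Give the sum the maximum norm.

For $0<\epsilon\le1$ define the cone
$$K=\{v+w\mid v\in V,\ w\in W,\ |w|\le\epsilon|v|\}.$$
On a small ball $U$ about $0$, the map $\Phi-J$ has Lipschitz constant at most $\sigma\epsilon$. Hence, for $x,x'\in U$ with $x-x'\in K$,

$$\Phi x-\Phi x'\in K,\qquad|\pi(\Phi x-\Phi x')|\ge2\sigma|\pi(x-x')|.\tag{3.2}$$

Choose unit vectors $v_j\in V$ with $D\beta_j(0)v_j\ne0$. If $\epsilon$ and then $U$ are small enough, there is a $\gamma>0$ such that the same pairs $x,x'$ satisfy

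$$\pi(x-x')=tv_j\quad\Longrightarrow\quad|\beta_j(x)-\beta_j(x')|\ge\gamma|t|.\tag{3.3}$$

Let $\Delta$ be any small closed ball about $0$ in $V$ whose orbits stay in $U$, and let
$$\Delta_{jk}=\{x\in\Delta\mid|\beta_j(\Phi^kx)|\le c^{k+1}\}.$$
By (3.2) and (3.3), the compact set $\pi\Phi^k(\Delta_{jk})\subset\pi U$ meets each line parallel to $v_j$ in a set of diameter at most $2c^{k+1}/\gamma$. Its measure in $V$ is therefore $O(c^{k+1})$, uniformly in $k$ and $c$.

By (3.2), the map $\pi\Phi^k$ on $\Delta$ has an inverse with Lipschitz constant $(2\sigma)^{-k}$. So $\Delta_{jk}$ has measure $O(c^{k+1}(2\sigma)^{-k\dim V})$. For small $c$, the sum of these measures is less than the measure of $\Delta$. □

For $a$ in the positive orthant, evaluate $L$ and $M$ at $\mu=\nabla f(a)$, so that $g=a$. For each set $\mathcal I$ of three indices, define a self-adjoint, positive definite operator $C_{a,\mathcal I}$ on $\mathcal S^3$ by

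$$\operatorname{tr}(Z\,C_{a,\mathcal I}Z)=\sum_{\substack{i,j\in\mathcal I\\ i\ne j}}\frac{L_{ij}}{a_ia_j}Z_{ij}^2+\sum_{i,j\in\mathcal I}\frac{M_{ij}}{a_ia_j}Z_{ii}Z_{jj}.\tag{3.4}$$

LEMMA 3.3. *If every $C_{a,\mathcal I}$ is isotropic, then $f$ is of determinant type.*

*Proof.* Two triples with a pair in common have the same constants $\alpha,\beta$, so these constants depend only on $a$. Thus
$$L_{ij}=\alpha a_ia_j\quad(i\ne j),\qquad M_{ij}=a_ia_j(\alpha\delta_{ij}+\beta).$$
Put $\nu=1/\alpha$. The first identity says that $\partial_if+\nu/a_i$ is independent of $i$. Inverting $M$ in the second, we obtain functions $c$ and $\gamma$ of $a$ with

$$\partial_if=c-\frac{\nu}{a_i},\qquad\partial_i\partial_jf=\frac{\nu\delta_{ij}+\gamma}{a_ia_j}.\tag{3.5}$$

On the set where the $a_i$ are not all equal, the first equations determine $c$ and $\nu$ as $C^1$ functions. Differentiating them and comparing with the second equations gives
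$$\partial_jc=\frac1{a_i}\Big(\partial_j\nu+\frac{\gamma}{a_j}\Big)\quad\text{for all }i,j.$$
Hence $\nabla c=0$ on this set. The set is dense, and it is connected because $n\ge3$. So there is a constant $c$ such that the gradient of $f-c\sum a_i$ is everywhere parallel to that of $\sum\log a_i$. The level sets of the latter function are connected hypersurfaces, and (1.2) follows. □

THEOREM 3.4. *Let $n\ge3$, let $f$ be admissible, and use exact line searches.*

(i) *If $f$ is of determinant type, then every run terminates within $n$ steps.*

(ii) *Otherwise there is a matrix $A\succ0$ with the following property. Every neighborhood of $A$ contains a matrix $B_0\succ0$ for which, with suitable $x_0\ne0$ and $c_1,c_2>0$,*

$$e^{-c_1k^2}\le\frac{\|x_k\|_A}{\|x_0\|_A}\le e^{-c_2k^2}\quad\text{for all }k\ge0.\tag{3.6}$$

*Proof.* Part (i) is the usual argument for self-scaling methods. By (2.1) and (2.3),
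$$B_{k+1}^{-1}=\theta B_k^{-1}+z\odot s_k$$
for some $\theta>0$ and $z$. Suppose inductively that $s_0,\dots,s_{k-1}$ are $A$-conjugate and orthogonal to $Ax_k$, and that $B_k^{-1}y_j\in\mathbb Rs_j$ for $j<k$. Then $s_k^Ty_j=0$ for $j<k$, and $Ax_{k+1}$ is orthogonal to $s_0,\dots,s_k$. Moreover,
$$B_{k+1}^{-1}y_j=\theta B_k^{-1}y_j+(z^Ty_j)s_k\qquad(j<k).$$
The inner product of this equation with $y_k$ gives $z^Ty_j=0$. This completes the induction, and there are at most $n$ nonzero conjugate steps.

For part (ii), Lemma 3.3 gives an operator $C=C_{a,\mathcal I}$ that is not isotropic. We may assume $\mathcal I=\{1,2,3\}$. Put $A=\operatorname{diag}a$.

*Step 1: reduction to three coordinates.* For small $Z\in\mathcal S^3$ let
$$B(Z)=G\big(\nabla F(A)+A^{-1/2}(Z\oplus0)A^{-1/2}\big).$$
By (2.1) this matrix is block diagonal. Let $I+\Gamma(Z)$ be the leading $3\times3$ block of $A^{-1/2}B(Z)A^{-1/2}$. Then $\Gamma(0)=0$, and $D\Gamma(0)=C$ by (2.2) and (3.4). We may therefore use $E=\Gamma(Z)$ in place of $Z$ as a parameter.

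Consider points $x=A^{-1/2}(\xi\oplus0)$ with $\xi\in\mathbb R^3$, so that $\|x\|_A=|\xi|$. In the variable $\xi$, the search direction is the unit vector $u$ along $(I+E)^{-1}\xi$, and the new point is $\xi_+=\xi-(u^T\xi)u$.

For small $E$, the implicit function theorem gives a small $\zeta\in\mathbb R^3$ with $\Gamma(Z+\zeta\odot u)u=0$. By (2.3), the updated matrix is $B(Z+\zeta\odot u)$. Its parameter $E_+=\Psi(E,u)$ is a $C^1$ function of $(E,u)$, and

$$\Psi(E,u)u=0,\qquad\Psi(0,u)=0,\qquad D_E\Psi(0,u)=P_u.\tag{3.7}$$

*Step 2: a map that is smooth through termination.* A *state* consists of a positively oriented frame $(u_1,u_2,u_3)$ and a small matrix $E$ with $Eu_3=0$. Put $b=u_1^TEu_2$. We say that a state *represents* $\xi$ if $\xi=\tau(I+E)u_1$ for some $\tau\ne0$. In that case the search direction is $\pm u_1$, and

$$\xi_+=\tau bu_2,\qquad\frac{|\xi_+|}{|\xi|}=\frac{|b|}{|(I+E)u_1|}.\tag{3.8}$$

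Put $E_+=\Psi(E,u_1)$, and let $v$ be the unit vector along $(I+E_+)^{-1}u_2$. Then $v\perp u_1$, because $E_+u_1=0$. Define
$$\Theta\big((u_1,u_2,u_3),E\big)=\big((v,\ u_1\times v,\ u_1),E_+\big).$$
This is a $C^1$ map on states, even where $b=0$. When $b\ne0$, the new state represents $\xi_+$. It therefore suffices to estimate $b$ along an orbit of $\Theta$.

*Step 3: the estimates.* At $E=0$, the map $\Theta$ permutes the frame cyclically. So $\Phi=\Theta^3$ fixes every state with $E=0$. Near the frame of Lemma 3.1, use coordinates $(\vartheta,\eta)\in\mathbb R^3\times\mathbb R^3$. Here $\vartheta$ parametrizes the frame and $\eta$ lists the entries of $E$ in that frame. By (3.7),
$$\Phi(\vartheta,0)=(\vartheta,0),\qquad D\Phi(0)=\begin{pmatrix}I&*\\0&\Pi\end{pmatrix},\qquad\Pi=P_3P_2P_1|_{\mathcal L_0}.$$

Since $\mathcal L_1\cap\mathcal L_2\cap\mathcal L_3=\{0\}$, the map $\Pi$ has $Q$-norm less than one. In this norm, near the origin, the point $(\vartheta',\eta')=\Phi(\vartheta,\eta)$ satisfies
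$$|\eta'|\le\kappa|\eta|,\qquad|\vartheta'-\vartheta|=O(|\eta|),$$
with $\kappa<1$. Hence orbits starting near the origin stay near it, and $E$ tends to zero geometrically along them.

Let $\beta_j=b\circ\Theta^j$ for $j=0,1,2$. By (3.7), the functional $D\beta_j(0)D\Phi(0)^6$ is $(\vartheta,\eta)\mapsto\ell_{18+j}(\eta)$, which is nonzero. Lemma 3.2 now gives orbits of $\Theta$, starting arbitrarily near the origin, along which the successive values $b^{(k)}$ of $b$ satisfy
$$c^{k+1}\le|b^{(k)}|\le\tfrac12\kappa_1^{k+1},\qquad c,\kappa_1\in(0,1).$$
The denominator $|(I+E)u_1|$ in (3.8) lies between $1/2$ and $2$. Multiplying the ratios (3.8) gives (3.6). □

COROLLARY 3.5. *Let $n\ge3$. If $f$ is admissible, analytic, and not of determinant type, then the run fails to terminate for almost every $(A,B_0,x_0)$.*

*Proof.* The data form an open convex set. Take a compact segment in it that starts at data giving a nonterminating run. We claim that, outside a finite subset of the segment not containing its starting point, $B_k$ agrees with an analytic positive definite matrix function $\tilde B_k$, and $x_k$ is a nonzero multiple of a nowhere zero analytic vector function $\tilde x_k$.

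An analytic vector function on the segment that is nonzero at the starting point has finitely many zeros. Dividing by a scalar polynomial removes them. This proves the claim for $k=0$.

Scaling $x_k$ scales $x_{k+1}$ and leaves $B_{k+1}$ unchanged. So we may apply one step of the method to $(\tilde x_k,\tilde B_k)$. The result is analytic by Lemma 2.1, and the new point is nonzero at the start of the segment. Removing its zeros completes the induction.

The terminating data therefore form a Borel set that meets every ray from one fixed point in a countable set. Such a set has measure zero. □

## 4. The rank of the update.

The *degree* of a rational function $p/q$ in lowest terms is $\max(\deg p,\deg q)$. We call $f$ *rational of degree $d$* if there is a real rational function $R$ of degree $d$ with $g_i(\mu)=R(\mu_i)$ throughout $\Omega$. Since $M_{ii}>0$, this is equivalent to $f(\lambda)=\sum\psi(\lambda_i)$ with $(\psi')^{-1}=R$.

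The key is an interpolation lemma. It opens with a standard fact about spaces of singular matrices (cf. [4]), and continues with the barycentric construction of [1].

LEMMA 4.1. *Let $\mu_1,\dots,\mu_n$ be distinct, and let $\Lambda\in\mathcal S^n$ have off-diagonal entries $(g_i-g_j)/(\mu_i-\mu_j)$. Suppose that $\Lambda T+T\Lambda$ is singular for every diagonal matrix $T$. Then there is a rational function $R$, of degree $d$ say, with the following properties.*

(a) *The exceptional set $S=\{i\mid R(\mu_i)\ne g_i\}$, in which poles are included, satisfies $2(d+|S|)<n$.*

(b) *At least $2d+1$ indices $i\notin S$ satisfy $R'(\mu_i)=\Lambda_{ii}$.*

*Property* (a) *alone determines $R$.*

*Proof.* Put $N(t)=\Lambda T+T\Lambda$, where $T=\operatorname{diag}t$. Take $t$ in the open set where $N(t)$ has its largest rank, and let $x$ be a unit vector in the kernel. The rank is locally constant, so $x$ extends to a smooth family of kernel vectors. Differentiate $Nx=0$ with respect to $t_i$ and multiply by $x^T$. This gives $x_i(\Lambda x)_i=0$. Thus the supports $J$ of $x$ and $J'$ of $\Lambda x$ are disjoint. Define
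$$K=\{v\mid\operatorname{supp}v\subset J,\ \operatorname{supp}\Lambda v\subset J'\}.$$
The vector $x'=Tx$ satisfies $\Lambda x'=-T\Lambda x$. So $x,x'\in K$, and
$$t_i=x_i'/x_i\quad(i\in J),\qquad t_i=-(\Lambda x')_i/(\Lambda x)_i\quad(i\in J').$$
Hence $(t_i)_{i\in J\cup J'}$ lies in a smooth image of a manifold of dimension $2\dim K-1$. There are only finitely many pairs $(J,J')$, and $t$ ranges over a set of positive measure. We may therefore choose $t$ and $x$ so that

$$|J|+|J'|\le2\dim K-1.\tag{4.1}$$

Let $\omega(\zeta)=\prod_{j\in J}(\zeta-\mu_j)$. For $v$ supported in $J$, define polynomials of degree less than $|J|$ by

$$q_v(\zeta)=\omega(\zeta)\sum_{j\in J}\frac{v_j}{\zeta-\mu_j},\qquad p_v(\zeta)=\omega(\zeta)\sum_{j\in J}\frac{v_jg_j}{\zeta-\mu_j}.\tag{4.2}$$

The map $v\mapsto q_v$ is injective. We have $p_v(\mu_i)=g_iq_v(\mu_i)$ for $i\in J$, and direct calculation gives

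$$g_iq_v(\mu_i)-p_v(\mu_i)=\omega(\mu_i)(\Lambda v)_i\qquad(i\notin J),\tag{4.3}$$

$$g_iq_v'(\mu_i)+\Lambda_{ii}q_v(\mu_i)-p_v'(\mu_i)=\omega'(\mu_i)(\Lambda v)_i\qquad(i\in J).\tag{4.4}$$

For $v\in K$ the right side of (4.4) vanishes. Also $q_x(\mu_i)\ne0$ for $i\in J$. So $R=p_x/q_x$ satisfies $R(\mu_i)=g_i$ and $R'(\mu_i)=\Lambda_{ii}$ for all $i\in J$.

For $v\in K$, the polynomial $p_vq_x-p_xq_v$ has $|J|$ double zeros and degree at most $2|J|-2$, so it vanishes. Write $R=p/q$ in lowest terms. Then $(p_v,q_v)=h_v\cdot(p,q)$ for a polynomial $h_v$ of degree at most $|J|-1-d$. By (4.3), $h_v(\mu_i)=0$ for $i\in S\setminus J'$. Hence
$$\dim K\le|J|-d-|S\setminus J'|.$$
With (4.1) this gives $|J|\ge2d+|S|+1$. Since $J$ and $S$ are disjoint, (a) and (b) follow.

Finally, two functions of degrees $d$ and $d'$ satisfying (a) agree at more than $d+d'$ points, so they are equal. □

THEOREM 4.2. *Let $n\geq3$ and let $f$ be admissible. If $f$ is rational of degree $d$, then $\operatorname{rk}(f)=\min(2d,n)$. Otherwise $\operatorname{rk}(f)=n$.*

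*Proof.* Let $Y=\operatorname{diag}\mu$ with $\mu\in\Omega$, and let $s\ne0$. By (2.3), for small $\epsilon$ the matrix $B_+=G(Y+\epsilon z\odot s)$ is the update of $G(Y)$ with data $s$ and $y=B_+s$. Dividing the correction by $\epsilon$ and passing to the limit gives

$$\operatorname{rank}DG(Y)[z\odot s]\le\operatorname{rk}(f).\tag{4.5}$$

In Steps 1–3 we assume $\operatorname{rk}(f)<n$ and show that $f$ is rational of degree less than $n/2$.

*Step 1: interpolation at one point.* Let $\mu\in\Omega$ have distinct coordinates. For positive vectors $w$ and $t$, put $s_i=(w_i/t_i)^{1/2}$ and $z_i=t_is_i$. By (2.2),
$$DG(Y)[z\odot s]=\operatorname{diag}(s)\,(\Lambda_wT+T\Lambda_w)\operatorname{diag}(s),$$
where $\Lambda_w$ has off-diagonal entries $L_{ij}$ and diagonal entries $(Mw)_i/w_i$. The determinant of $\Lambda_wT+T\Lambda_w$ vanishes for positive $t$, and hence for all $t$.

Lemma 4.1 gives a function $R_\mu$, of degree $d(\mu)$ and with exceptional set $S(\mu)$. By uniqueness it does not depend on $w$. For each positive $w$, at least $2d(\mu)+1$ nonexceptional indices satisfy $(Mw)_i=R_\mu'(\mu_i)w_i$. Finitely many proper subspaces cannot cover the orthant. Therefore

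$$\nabla g_i(\mu)=R_\mu'(\mu_i)e_i\quad\text{for at least }2d(\mu)+1\text{ indices }i\notin S(\mu).\tag{4.6}$$

*Step 2: local constancy.* Among points with distinct coordinates, call $\mu$ *extremal* if it maximizes the pair $(d(\mu),|S(\mu)|)$ lexicographically. We claim that $R_\mu$ and $S(\mu)$ are constant near an extremal point.

Let $\mu^m$ tend to an extremal point $\mu$, with constant values $d(\mu^m)=d'$ and $S(\mu^m)=S'$. Normalize the numerator and denominator of $R_{\mu^m}$ and pass to a limit along a subsequence. This gives a nonzero pair $(p,q)$ of polynomials of degree at most $d'$ with

$$p(\mu_i)=g_i(\mu)q(\mu_i)\qquad(i\notin S').\tag{4.7}$$

There are more than $d'$ such indices, so $q\ne0$. If the greatest common divisor of $p$ and $q$ has degree $c$, then $p/q$ has degree at most $d'-c$ and at most $c$ exceptional indices outside $S'$. By uniqueness, $p/q=R_\mu$. Extremality now forces $d'=d(\mu)$, $c=0$, and $S'=S(\mu)$. So $d$ and $S$ are constant near $\mu$.

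At these nearby points, (4.7) has at least $2d+1$ equations. Its solutions of degree at most $d$ therefore form a line, and we can choose a solution $(p,q)$ that is a $C^1$ function of the point. Differentiate the identity $R_\mu(\mu_i)=g_i(\mu)$ in any direction, and denote derivatives of the coefficients by dots. By (4.6), the polynomial $\dot pq-p\dot q$ has at least $2d+1$ zeros. Its degree is at most $2d$, so it vanishes, and the claim follows.

*Step 3: there are no exceptional indices.* Let $\mu^0$ be extremal, with function $R$ and exceptional set $S$, and suppose $S\ne\emptyset$. Choose $i\notin S$ and $j\in S$ with no coordinate of $\mu^0$ between $\mu_i^0$ and $\mu_j^0$. Move the $i$th coordinate toward $\mu_j^0$, keeping the others fixed. Consider the property

$$\mu\in\Omega,\qquad g_l(\mu)=R(\mu_l)\quad(l\notin S),\qquad g_l(\mu)=g_l(\mu^0)\quad(l\in S).\tag{4.8}$$

Before the two coordinates meet, a point of the path satisfying (4.8) is extremal. By Step 2, the identities $g_l=R(\mu_l)$ for $l\notin S$ hold near it. Consequently $\partial_ig_l=\partial_lg_i=0$ near it for $l\in S$. Thus (4.8) persists beyond such a point.

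While (4.8) holds, $g_i$ stays between $g_i(\mu^0)$ and $g_j(\mu^0)$, because $M_{ii}>0$ and $L_{ij}>0$. So $g$ stays bounded. By essential smoothness of $f^*$, the path cannot approach the boundary of $\Omega$, and (4.8) passes to limits.

Hence (4.8) holds when the coordinates meet. There symmetry gives $g_j(\mu^0)=g_j=g_i=R(\mu_j^0)$, contradicting $j\in S$.

Thus $S=\emptyset$. Consider the convex set of points of $\Omega$ whose coordinates have the same strict order as those of $\mu^0$. The subset on which $g_l=R(\mu_l)$ for all $l$ is nonempty and closed. Its points are extremal, so it is open by Step 2, and it is therefore the whole set. Symmetry and continuity extend the identities to $\Omega$. So $f$ is rational, and its degree is less than $n/2$ by Lemma 4.1(a).

*Step 4: the rank in the rational case.* Let $f$ be rational, with $R=p/q$ of degree $d$. If $2d\ge n$, then $\operatorname{rk}(f)=n$ by the preceding steps. Suppose $2d<n$, and write
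$$p(\zeta)q(\eta)-q(\zeta)p(\eta)=(\zeta-\eta)\sum_{i=0}^{d-1}\zeta^ic_i(\eta)$$
with polynomials $c_i$. For any $Y,Y_+$ in the domain of $G$, this yields

$$q(Y_+)\big(R(Y_+)-R(Y)\big)q(Y)=\sum_{i=0}^{d-1}Y_+^i(Y_+-Y)c_i(Y).\tag{4.9}$$

By (2.3), $\operatorname{rk}(f)\le2d$.

For the reverse inequality, take $\mu$ with distinct coordinates, and disjoint index sets $J,J'$ of size $d$. The block $L_{J'J}$ is nonsingular. Otherwise (4.2) and (4.3) would give polynomials $p_v$ and $q_v\ne0$ of degree less than $d$ such that $p_vq-pq_v$ has $2d$ zeros, and then $R=p_v/q_v$ would have degree less than $d$.

Let $s$ be the vector of ones and $z$ the indicator vector of $J$. Then $DG(Y)[z\odot s]$ has the nonsingular principal submatrix

$$\begin{pmatrix}*&L_{JJ'}\\L_{J'J}&0\end{pmatrix}.\tag{4.10}$$

By (4.5), $\operatorname{rk}(f)\ge2d$. □

COROLLARY 4.3. *For $n\ge3$ and admissible $f$, the following are equivalent.*

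(i) *Every correction $B_+-B$ has rank at most two.*

(ii) *Every correction is singular and every run terminates.*

(iii) *$f(\lambda)=-\alpha\sum\log\lambda_i+c\sum\lambda_i+c'$ with $\alpha>0$, so that the update is BFGS.*

*Proof.* Theorems 3.4 and 4.2 show that (iii) implies (i) and (ii).

Under (i), $R=(\psi')^{-1}$ has degree one. Essential smoothness gives $\psi'(0+)=-\infty$, so $R$ vanishes at infinity. Thus $R(\zeta)=\alpha/(c-\zeta)$, which gives (iii).

Under (ii), $f$ is separable and has the form (1.2). Then $\partial_1f=c+h'(\sum\log\lambda_i)/\lambda_1$ depends only on $\lambda_1$, so $h'$ is constant. □

Rescaling $B$ costs little, but may produce a correction of full rank. For analytic functions, and ranks up to about $2n/3$, we can allow for this too.

PROPOSITION 4.4. *Let $f$ be admissible and analytic, and let $d\ge1$ and $n\ge3d+2$. Then the following are equivalent.*

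(i) *Every update satisfies $\operatorname{rank}(B_+-\theta B)\le2d$ for some real $\theta$.*

(ii) *There is a rational function $R$ of degree at most $d$ such that $g(\mu)$ is a scalar multiple of $(R(\mu_1),\dots,R(\mu_n))$ for every $\mu\in\Omega$.*

*Proof.* Under (ii) we have $G(Y)=\kappa(Y)R(Y)$ with $\kappa$ scalar and nonzero, and (i) follows from (4.9).

Assume (i). The number $\theta$ is an eigenvalue of $B^{-1}B_+$, so it is $1+O(\epsilon)$ in the argument for (4.5). Hence, for each $H=z\odot s$, some matrix $DG(Y)[H]-\theta'G(Y)$ has rank at most $2d$.

Take $H=e_le_l^T$. At least three of the numbers $M_{il}/g_i$ then coincide. So $\partial_l(g_i/g_j)=0$ at the given point, for some distinct $i,j\ne l$. By analyticity one such identity holds throughout $\Omega$, and by symmetry all of them do.

Fix a point $(b,\dots,b)\in\Omega$, and let $R(\zeta)$ be the value of $g_1/g_2$ at $(\zeta,b,\dots,b)$. Setting a third coordinate equal to $b$ shows that, near this point,

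$$g_i/g_j=R(\mu_i)/R(\mu_j).\tag{4.11}$$

Thus $G(Y)=\kappa(Y)R(Y)$ locally, and the matrix of rank at most $2d$ has the form $\kappa DR(Y)[H]-\theta''G(Y)$.

Let $\mu$ have distinct coordinates near $b$. Let $s$ be the vector of ones, $z$ the indicator of a set $J$ of size $d+1$, and $J'$ the complement of $J$. The principal block on $J'$ is $-\theta''\operatorname{diag}(g_i)_{i\in J'}$. Since $|J'|>2d$, we get $\theta''=0$. The matrix then has the form (4.10), so $L_{J'J}$ has rank at most $d$.

By (4.2) and (4.3), the $2d+2$ functions $\zeta^m$ and $\zeta^mR(\zeta)$, for $0\le m\le d$, are linearly dependent on any $n$ distinct points near $b$. As $n\ge2d+2$, they are linearly dependent near $b$. So $R$ is rational of degree at most $d$.

After denominators are cleared, (4.11) extends to $\Omega$ by analyticity. Positivity of $g$ then excludes zeros and poles of $R$ at coordinates of points of $\Omega$, and (ii) follows. □

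## 5. Examples.

The following functions are admissible. The first four come from the list in [11, §4]. Here $S_k$ is the $k$th elementary symmetric function and $a>0$. The entries follow from Theorems 3.4 and 4.2.

| $F(X)$ | Largest rank of $B_+-B$ | Every run terminates |
|---|---|---|
| $-\log\det X$ | $2$ | yes |
| $(\det X)^{-a}$ | $n$ | yes |
| $\operatorname{tr}X^{-1}$ | $n$ | no |
| $S_k(\lambda_1^{-a},\dots,\lambda_n^{-a})$, $1\le k<n$ | $n$ | no |
| $\operatorname{tr}(X\log X)$ | $n$ | no |
| $-\operatorname{tr}X^{1-1/d}$, $d=2,3,\dots$ | $\min(2d,n)$ | no |

The first and last rows show that every positive even number below $n$ occurs as $\operatorname{rk}(f)$. By Theorem 4.2, no odd number below $n$ does. All these functions are analytic, so in the last four rows almost every run fails to terminate.

Two features of Theorem 3.4 are essential. The first is the assumption $n\ge3$. The secant equation and the exact line search make consecutive steps conjugate, so in two variables every update terminates in two steps.

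The second is that the initial matrix is arbitrary, as it is in the classical theorem for BFGS. The admissible function $F(X)=(\operatorname{tr}X)^2-\log\det X$ is not of determinant type, yet its runs with $B_0=I$ terminate. Indeed, its update has the form
$$B_{k+1}^{-1}=B_k^{-1}+\tau I+z\odot s_k.$$
Suppose that $x_0,\dots,x_{k+1}$ are the conjugate gradient iterates, and that $B_k^{-1}$ is scalar on the orthogonal complement of $\mathcal K_k=\operatorname{span}(Ax_0,\dots,Ax_k)$. Then $B_{k+1}^{-1}Ax_{k+1}$ lies in $\operatorname{span}(Ax_{k+1},s_k)$ and is conjugate to $s_k$. It is therefore parallel to the next conjugate gradient direction. The secant equation puts $z$ in $\mathcal K_{k+1}$, so the induction continues. We have not classified the functions that give termination from scalar initial matrices.
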